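\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round,semicolon]{natbib}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sub}{Sub}

\title{Instance-Optimal Symmetry Discovery\\ for Dynamical System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

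\begin{document}
\maketitle

\begin{abstract}
A known symmetry group $G$ shortens the trajectory needed to identify a dynamical system, to a length denoted $T_\Phi(G)$. When $G$ is an unknown member of a family $\cG$ of finite groups, Tahmasebi and Weber showed that $\max_{H\in\cG}T_\Phi(H)$ transitions suffice, provided that the family satisfies a separation hypothesis. We remove both the hypothesis and the maximum. For every finite family of compact groups, we give one algorithm that attains the optimal trajectory length for all candidates simultaneously. Under a Jacobian condition that polynomial and Fourier features satisfy, this length is always $T_\Phi(G)$, $T_\Phi(G)+1$, or infinity. All three values occur, and for linear systems we classify the infinite case. For polynomial systems of degree $k\ge2$ with permutation symmetry, the answer is explicit. Even when every subgroup of $S_d$ is a candidate, the optimal length equals $T_\Phi(G)$, which we show to be the number of $G$-orbits on monomials of degree at most $k$. The proofs combine a dimension count for sets of trajectories with a time-shift argument.
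\end{abstract}

\tableofcontents

\section{Introduction}

Learning an evolution law from observations is a basic task in the sciences, and often only one short trajectory is available. Symmetry helps: if the law commutes with a group of transformations, each observed transition also reveals all of its transformed copies. In many applications, however, the group is itself among the things to be learned. It is then natural to ask how much additional data this costs.

\citet{TW} gave a precise form to this question for systems that are linear in a feature map $\Phi$. They characterized the length $T_\Phi(G)$ needed when the group $G$ is known. For an unknown group in a family $\cG$, their main theorem recovers the system from $\max_{H\in\cG}T_\Phi(H)$ transitions, assuming that $\cG$ is \emph{generically separating}. This means that no candidate other than a subgroup of the true group fits such a trajectory.

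Two issues remain. Separation was verified only for families totally ordered by inclusion, and no length bound was given when it fails. Moreover, the maximum is governed by the least symmetric candidate. If the trivial group is a candidate, the guarantee is no better than ignoring symmetry altogether.

We resolve both issues. Instead of asking that wrong candidates be inconsistent with the data, we compare the consistent ones by the dimension of the set of trajectories that they can produce. This rule turns out to be optimal for every candidate at once. We then show that a tie which survives one transition beyond $T_\Phi(G)$ survives forever.

Our contributions are as follows.
\begin{itemize}
\item We give an instance-optimal discovery algorithm for arbitrary finite families of compact groups. For nondegenerate features, the price of not knowing the group is zero transitions, one transition, or infinite (Theorem~\ref{thm:main}).
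\item For polynomial systems of degree at least two, we compute $T_\Phi(G)$ for every permutation group (Theorem~\ref{thm:known}). We prove that the price is zero for every family of permutation groups (Theorem~\ref{thm:perm}).
\item We exhibit symmetries that no single trajectory can distinguish, and we classify them for linear systems (Theorem~\ref{thm:linear}).
\item We discover subgroups of constant index in polynomial time, without the elementwise separation hypothesis of earlier work (Theorem~\ref{thm:index}).
\end{itemize}

\section{Related Work}

Identification of dynamics from data has been studied through sparse regression \citep{BPK}, through finite-sample analysis of noisy linear systems \citep{Sim}, and through the design of shortest noiseless experiments \citep{CvWR}. Symmetries have been learned empirically by adversarial training \citep{Yang} and, for finite groups acting on dynamical systems, by \citet{Calvo}.

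The closest work is that of \citet{TW}. We adopt their model, their notion of genericity, and their linear feasibility test. Our interpolation lemma extends their device of iterating the coordinatewise squaring map and isolating one term of a determinant. The new step there is to use the group translates of the trajectory as well. \citet{STJJ} treat regression with independent samples. They compute the invariant subspace of a compact group from random elements, and they find bounded-index subgroups by rejection sampling. We use both ideas.

The principle that one extra measurement removes a finite ambiguity is familiar from algebraic compressed sensing \citep{BGMV,GGU}. Those results use fresh generic measurements. Along a trajectory, the next measurement point is dictated by the unknown system, and Example~\ref{ex:twins} shows that the principle can then fail. Our time-shift argument is closer in spirit to the classical fact that a Krylov rank which stalls once stalls forever, and to prolongation arguments for the identifiability of differential models \citep{HOPY}. Orbit counts appear as a necessary condition for symmetric interpolation in \citet{XT}.

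\section{Problem Statement}

We recall the model of \citet{TW}, allowing compact groups as well as finite ones. Background facts are collected in Appendix~\ref{app:prelim}.

\subsection{Feature-lifted equivariant systems}

Let $\Phi:\CC^d\to\CC^m$ be holomorphic with linearly independent coordinates. A parameter $\theta=(W,x_0)\in\CC^{d\times m}\times\CC^d$ generates the trajectory $x_{t+1}=W\Phi(x_t)$. We write
\[
\Psi_T(\theta)=(x_0,\dots,x_T),\qquad
X_T=[\Phi(x_0),\dots,\Phi(x_{T-1})],\qquad
Y_T=[x_1,\dots,x_T].
\]
The polynomial feature map $\Phi_{\le k}$ lists the monomials $x^\alpha$ with $\alpha\in\cI_k=\{\alpha\in\mathbb Z_{\ge0}^d:\sum_i\alpha_i\le k\}$.

A compact group $\Gamma$ acts through continuous representations $\rho,\rho_\Phi$ satisfying $\Phi(\rho(g)x)=\rho_\Phi(g)\Phi(x)$. Subgroups are always closed. For $H\le\Gamma$, the $H$-equivariant systems form the linear space
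\[
\cW_H=\{W:\rho(h)W=W\rho_\Phi(h)\text{ for all }h\in H\}.
\]
Put $r_H=\dim\cW_H$ and $\Theta_H=\cW_H\times\CC^d$. A statement holds for \emph{generic} $\theta\in\Theta_H$ if it fails only on a Lebesgue null set. The \emph{full symmetry group} of $W$ is the largest $H$ with $W\in\cW_H$.

\begin{definition}[Nondegenerate features]
The map $\Phi$ is \emph{nondegenerate} if, for some $W\in\cW_\Gamma$, the Jacobian determinant of $x\mapsto W\Phi(x)$ is not identically zero.
\end{definition}

This holds whenever the derivative $\Phi'(0)$ has rank $d$ (Lemma~\ref{lem:shift}). It therefore covers every feature map that contains the state coordinates, and Fourier features whose frequencies span $\mathbb R^d$. It places no restriction on the candidate family.

\subsection{Identification and discovery from a single trajectory}

For any parameter $\theta$, not necessarily in $\Theta_H$, consider the evaluation map
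\[
E_{H,T}(\theta):\cW_H\to\CC^{d\times T},\quad U\mapsto UX_T(\theta),
\qquad\text{and set}\qquad
q_H(T)=\max_{\theta\in\Theta_H}\rank E_{H,T}(\theta).
\]
A trajectory determines $W$ within $\cW_H$ exactly when this map is injective. The known-symmetry length is thus
\[
T_\Phi(H)=\inf\{T\ge1:q_H(T)=r_H\}.
\]

Now let $\cG$ be a finite family of subgroups of $\Gamma$. A learner who does not know the group also does not know how many transitions are enough. We therefore allow the answer $\bot$, meaning ``more data are needed'', but we do not allow wrong answers.

\begin{definition}[Discovery length]
An \emph{estimator} at horizon $T$ is a Borel map $A:(\CC^d)^{T+1}\to\CC^{d\times m}\cup\{\bot\}$. It is \emph{sound} if $A(\Psi_T(\theta))\in\{W,\bot\}$ for every $H\in\cG$ and generic $\theta=(W,x_0)\in\Theta_H$. For $G\in\cG$, the \emph{discovery length} $D_\Phi(G;\cG)$ is the least $T\ge1$ at which some sound estimator returns $W$ for generic $\theta\in\Theta_G$. It is $\infty$ if there is no such $T$.
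\end{definition}

An estimator that is generically correct for all candidates is sound. Lower bounds on $D_\Phi$ therefore also apply to learners that never abstain.

\begin{tcolorbox}
\emph{For an arbitrary family $\cG$, how much larger than $T_\Phi(G)$ can $D_\Phi(G;\cG)$ be, and can one efficient algorithm attain it for every $G\in\cG$?}
\end{tcolorbox}

\section{Main Results}

We begin with a known group and then pass to discovery. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Sample complexity of equivariant identification}

Let $S_d$ act by permuting coordinates. For $G\le S_d$, let $\omega_k(G)$ be the number of $G$-orbits on $\cI_k$. This is also the dimension of the space of $G$-invariant polynomials of degree at most $k$.

\begin{theorem}[Exact identification length]\label{thm:known}
For every $G\le S_d$ and every $k\ge2$,
\[
T_{\Phi_{\le k}}(G)=\omega_k(G).
\]
\end{theorem}

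\citet{TW} proved $\max_\pi\lceil m_\pi/d_\pi\rceil\le T_{\Phi_{\le k}}(G)\le\max_\pi m_\pi$. Here $\pi$ ranges over the irreducible constituents of the state space, $d_\pi$ is the dimension of $\pi$, and $m_\pi$ is its multiplicity in the feature space. Since the trivial representation has multiplicity $\omega_k(G)$, their lower bound is always attained.

\begin{example}\label{ex:affine}
Let $d$ be an odd prime, let $G$ be the affine group of $\mathbb Z/d\mathbb Z$, and let $k=2$. This group is $2$-transitive, so $\omega_2(G)=4$. The standard representation occurs once among the linear monomials, once among the squares, and $(d-1)/2$ times among the mixed products. The earlier upper bound is thus at least $(d+3)/2$, while the true value is $4$.
\end{example}

\subsection{Adaptive symmetry discovery}

Call $H$ \emph{feasible} for a trajectory if $UX_T=Y_T$ for some $U\in\cW_H$.

\begin{definition}[Ties and twins]
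Write $G\to_TH$ if $H$ is feasible for $\Psi_T(\theta)$ for generic $\theta\in\Theta_G$. Write $G\approx_TH$ if both $G\to_TH$ and $H\to_TG$. The groups $G$ and $H$ are \emph{twins} if $\cW_G\ne\cW_H$ and $G\approx_TH$ for every $T$.
\end{definition}

The length-$T$ trajectories of $H$-equivariant systems form a set of dimension $d+q_H(T)$. Algorithm~\ref{alg:main} selects the feasible candidates for which this dimension is smallest. It computes $q_H(T)$ by simulation, which uses no observed data. Runtimes count exact arithmetic operations, evaluations of $\Phi,\rho,\rho_\Phi$, and Haar or Gaussian samples.

\begin{algorithm}[ht]
\caption{Discovery by least trajectory dimension}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} states $x_0,\dots,x_T$, features $\Phi$, family $\cG$, tolerance $\delta\in(0,1)$
\FOR{each $H\in\cG$}
\STATE Draw $\lceil\log_2(dm|\cG|/\delta)\rceil$ independent Haar elements of $H$
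\STATE Compute the space $\widehat\cW_H$ of matrices that intertwine these elements
\STATE Draw a standard Gaussian $\theta'\in\widehat\cW_H\times\CC^d$ and simulate $T$ transitions
\STATE Let $\widehat q_H$ be the rank of $U\mapsto UX_T(\theta')$ on $\widehat\cW_H$
\STATE Mark $H$ if the observed system $UX_T=Y_T$ has a solution in $\widehat\cW_H$
\ENDFOR
\STATE Let $\cM$ be the set of marked candidates with least $\widehat q_H$
\IF{$\cM\neq\varnothing$, all $H\in\cM$ have the same space $\widehat\cW_H$, and $\widehat q_H=\dim\widehat\cW_H$}
\STATE \textbf{return} the unique solution in that space, together with $\cM$
\ENDIF
\STATE \textbf{return} $\bot$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Instance-optimal symmetry discovery]\label{thm:main}
Let $\cG$ be any finite family of subgroups of a compact group $\Gamma$. Let $G\in\cG$ and $D=D_\Phi(G;\cG)$.
\begin{enumerate}
\item[(i)] The discovery length is
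\begin{equation}\label{eq:D}
D=\inf\{T\ge T_\Phi(G):\ \cW_H=\cW_G\text{ for all }H\in\cG\text{ with }G\approx_TH\}.
\end{equation}
For generic $\theta\in\Theta_G$, the following holds with probability at least $1-\delta$. If $T\ge D$, Algorithm~\ref{alg:main} returns $W$ and $\cM=\{H\in\cG:\cW_H=\cW_G\}$. If $T<D$, it returns $\bot$. The runtime is polynomial in $d,m,T,|\cG|$, and $\log(1/\delta)$.
\item[(ii)] If $\Phi$ is nondegenerate, then
\[
D\in\{T_\Phi(G),\ T_\Phi(G)+1,\ \infty\}.
\]
When $T_\Phi(G)<\infty$, we have $D=\infty$ exactly when $\cG$ contains a twin of $G$.
\item[(iii)] If $\Phi$ is nondegenerate and the vectors $\Phi(x_t)$, $t\ge0$, span $\CC^m$ for at least one $\theta\in\Theta_G$, then $D\le T_\Phi(G)+1$.
\end{enumerate}
\end{theorem}

\begin{remark}[Recovering the group]
If $G$ is the full symmetry group of $W$, it contains every member of the returned set $\cM$, so it is the largest one. When $G$ is finite, $O(\log(|G|/\delta))$ uniform samples generate it with probability at least $1-\delta$ (Lemma~\ref{lem:generate}).
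\end{remark}

\begin{remark}[Comparison with separation]
Part (i) contains Theorem~4.5 of \citet{TW}. Indeed, let $T=\max_{H\in\cG}T_\Phi(H)$ and suppose $G\approx_TH$. Their hypothesis gives $H\le G$, so $\cW_G\subseteq\cW_H$. Lemma~\ref{lem:compare} gives $r_H=q_H(T)=q_G(T)=r_G$. Hence the spaces agree, and $D\le T$.
\end{remark}

The condition in (iii) involves only the true group, and one trajectory verifies it.

\begin{corollary}\label{cor:plusone}
We have $D_\Phi(G;\cG)\le T_\Phi(G)+1$, whatever the other candidates are, in each of the following cases:
\begin{enumerate}
\item[(a)] $G$ is abelian and the state coordinates lie in the span of the features;
\item[(b)] $G$ acts by permutations and $\Phi=\Phi_{\le k}$ with $k\ge2$;
\item[(c)] $G$ acts by signed permutations and $\Phi=\Phi_{\le k}$ with $k\ge3$.
\end{enumerate}
\end{corollary}

The next two examples show that neither of the larger values in (ii) can be omitted.

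\begin{example}[One extra transition]
Let $\Phi(x)=x$ on $\CC^2$. Let $G$ be generated by $\operatorname{diag}(1,-1)$ and $H$ by the coordinate swap. The spaces $\cW_G$ and $\cW_H$ are distinct and two-dimensional. For generic $x_0$, evaluation at $x_0$ maps each of them bijectively onto $\CC^2$. Thus $T_\Phi(G)=1$ and $G\approx_1H$. By \eqref{eq:D} and Corollary~\ref{cor:plusone}(a), $D_\Phi(G;\{G,H\})=2$.
\end{example}

\begin{example}[No length suffices]\label{ex:twins}
Let $K$ be a nonabelian finite group, and take the group algebra $\CC[K]$ as state space, with $\Phi(x)=x$. Let $G$ and $H$ be the permutation groups of left and right translations. Then $\cW_G$ consists of the maps $x\mapsto xa$, and $\cW_H$ of the maps $x\mapsto bx$. These spaces differ because $\CC[K]$ is not commutative. A generic $x_0$ is invertible, so $T_\Phi(G)=T_\Phi(H)=1$. However,
\[
x_0a^t=b^tx_0\quad\text{for all }t\ge0,\qquad\text{where } b=x_0ax_0^{-1}.
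\]
Hence $G$ and $H$ are twins. One transition suffices if the group is known, and no number of transitions suffices otherwise. In particular, the larger separating horizon suggested in Remark~4.10 of \citet{TW} need not exist.

The groups remain twins for $\Phi_{\le1}$. The equivariant constant terms are the multiples of $\mathbf 1=\sum_{g\in K}g$, and $b\mathbf 1=\mathbf 1a$. So $x\mapsto xa+c\mathbf 1$ and $x\mapsto bx+c\mathbf 1$ also have the same trajectory from $x_0$.
\end{example}

\paragraph{Permutation-equivariant polynomial systems.}
When all candidates are permutation groups and quadratic terms are present, even the extra transition is unnecessary.

\begin{theorem}[Discovery at no extra cost]\label{thm:perm}
Let $k\ge2$, and let $\cG$ be any family of subgroups of $S_d$. For every $G\in\cG$,
\[
D_{\Phi_{\le k}}(G;\cG)=T_{\Phi_{\le k}}(G)=\omega_k(G).
\]
\end{theorem}

Example~\ref{ex:twins} shows that $k\ge2$ is needed. As an illustration, let $\cG$ consist of all subgroups of $S_d$. A generic quadratic system equivariant under an unknown $2$-transitive group is then determined by four transitions. The length in the earlier theorem is $\binom{d+2}{2}$ for this family. This comparison concerns trajectory length only, since Algorithm~\ref{alg:main} still examines every candidate.

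\paragraph{Linear systems.}
Let $\Phi(x)=x$. Decompose $\CC^d=\bigoplus_\pi Z_\pi$ into its nonzero $G$-isotypic components, and identify $Z_\pi$ with $\CC^{n_\pi\times d_\pi}$, where $n_\pi$ is the multiplicity of $\pi$. By Schur's lemma, $\cW_G$ consists of all blockwise left multiplications. \citet{TW} derive $T_\Phi(G)=\max_\pi\lceil n_\pi/d_\pi\rceil$ from this block form alone, so the formula also holds for compact groups.

Call a block \emph{square} if $n_\pi=d_\pi\ge2$. For a set $J$ of square blocks, let $\cW_G^J$ be the space obtained by using right instead of left multiplications on the blocks in $J$. This exchange is the only source of twins.

\begin{theorem}[Linear twins]\label{thm:linear}
For $\Phi(x)=x$, a group $H$ is a twin of $G$ if and only if $\cW_H=\cW_G^J$ for a nonempty set $J$ of square blocks. If $\cG$ contains no such $H$, and in particular if $G$ has no square block, then
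\[
D_\Phi(G;\cG)\le\max_\pi\lceil n_\pi/d_\pi\rceil+1.
\]
\end{theorem}

\paragraph{Bounded-index subgroups.}
Let $\Gamma$ be finite, let $\Sub(\Gamma)$ be the family of all its subgroups, and suppose $[\Gamma:G]\le B$. To avoid enumeration, \citet{TW} test random elements of $\Gamma$ one at a time. They assume that $\langle g\rangle$ is feasible only when $g\in G$. Algorithm~\ref{alg:index} tests short tuples instead and needs no such assumption.

\begin{algorithm}[ht]
\caption{Bounded-index discovery from random tuples}\label{alg:index}
\begin{algorithmic}[1]
\STATE \textbf{Input:} states $x_0,\dots,x_T$, features $\Phi$, group $\Gamma$, bound $B$, tolerance $\delta\in(0,1)$
\STATE Set $N=\lceil\log_2(2dm)\rceil$ and $R=\lceil2B^N\log(2/\delta)\rceil$
\FOR{$j=1,\dots,R$}
\STATE Draw $N$ uniform elements of $\Gamma$, and compute $\cW_{H_j}$ for the group $H_j$ they generate
\ENDFOR
\STATE Choose a feasible $H_j$ with least $r_{H_j}$, or return $\bot$ if there is none
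\STATE Find $\widehat W\in\cW_{H_j}$ with $\widehat WX_T=Y_T$
\STATE Draw $\lceil4B\log(2|\Gamma|/\delta)\rceil$ uniform elements $g\in\Gamma$
\STATE \textbf{return} $\widehat W$ and those $g$ for which $\rho(g)\widehat W=\widehat W\rho_\Phi(g)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Bounded-index discovery]\label{thm:index}
Let $[\Gamma:G]\le B$ and $T\ge D_\Phi(G;\Sub(\Gamma))$. For generic $\theta\in\Theta_G$, with probability at least $1-\delta$, Algorithm~\ref{alg:index} returns $W$ and generators of its full symmetry group. Its runtime is
\[
(2dm)^{\log_2B}\cdot\operatorname{poly}\bigl(d,m,T,B,\log|\Gamma|,\log(1/\delta)\bigr).
\]
If $\Gamma\le S_d$ and $\Phi=\Phi_{\le k}$ with $k\ge2$, the condition on $T$ is $T\ge\omega_k(G)$.
\end{theorem}

The runtime is polynomial for constant $B$. For growing $B$ it is worse than that of the elementwise method, but that method can require much longer trajectories.

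\begin{example}
Let $d=2n$ with $n\ge8$, let $k=2$, and take $G=S_n\times S_n$ of index two in $\Gamma=S_n\wr S_2$. Theorem~\ref{thm:index} applies with $T=\omega_2(G)=8$. Let $g\notin G$ be the involution that exchanges the two halves of the state. For $T\le n$, the $2T$ vectors $x_t,gx_t$ with $t<T$ are generically independent. Indeed, this holds for the squaring map started at $(a,0)$, where $a$ has distinct positive entries. Choose a linear map $A$ with $Ax_t=x_{t+1}$ and $Agx_t=gx_{t+1}$ for $t<T$. Then $(A+gAg)/2$ commutes with $g$ and fits the data. Elementwise separation therefore fails for all $T\le d/2$.
\end{example}

\begin{tcolorbox}
For nondegenerate features, a symmetry that can be discovered from a single trajectory at all can be discovered with at most one transition more than if it were known. For permutation symmetries of polynomial systems of degree at least two, discovery is always possible and needs no additional transition.
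\end{tcolorbox}

\section{Conclusion and Future Work}

We determined the trajectory length needed for symmetry discovery over an arbitrary finite candidate family, and we attained it with one algorithm. For nondegenerate features, the other candidates affect this length by at most one transition unless one of them is a twin.

Several questions remain. We do not know whether Theorem~\ref{thm:main}(ii) holds for degenerate features, or whether all subgroups of $S_d$ can be searched in polynomial time at the optimal length. Continuous candidate families, such as all conjugates of a given group, are not covered. Finally, our results concern exact observations and exact arithmetic, and they give no stability bound under noise.

\begin{thebibliography}{99}

\bibitem[Breiding et~al.(2023)]{BGMV}
P.~Breiding, F.~Gesmundo, M.~Micha{\l}ek, and N.~Vannieuwenhoven.
Algebraic compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 65:374--406, 2023.

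\bibitem[Brunton et~al.(2016)]{BPK}
S.~L. Brunton, J.~L. Proctor, and J.~N. Kutz.
Discovering governing equations from data by sparse identification of nonlinear dynamical systems. \emph{PNAS}, 113:3932--3937, 2016.

\bibitem[Calvo-Barl\'es et~al.(2025)]{Calvo}
P.~Calvo-Barl\'es et~al.
Machine learning for detection of equivariant finite symmetry groups in dynamical systems. \emph{Mach. Learn.: Sci. Technol.}, 6:025058, 2025.

\bibitem[Camlibel et~al.(2024)]{CvWR}
M.~K. Camlibel, H.~J. van Waarde, and P.~Rapisarda.
The shortest experiment for linear system identification. arXiv:2407.12509, 2024.

\bibitem[Gesmundo et~al.(2025)]{GGU}
F.~Gesmundo, A.~Grosdos, and A.~Uschmajew.
Identifiability through special linear measurements. arXiv:2505.24328, 2025.

\bibitem[Hong et~al.(2020)]{HOPY}
H.~Hong, A.~Ovchinnikov, G.~Pogudin, and C.~Yap.
Global identifiability of differential models. \emph{Comm. Pure Appl. Math.}, 73:1831--1879, 2020.

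\bibitem[Isaacs et~al.(2006)]{IKMM}
I.~M. Isaacs, T.~M. Keller, U.~Meierfrankenfeld, and A.~Moret\'o.
Fixed point spaces, primitive character degrees and conjugacy class sizes. \emph{Proc. Amer. Math. Soc.}, 134:3123--3130, 2006.

\bibitem[Landau and Russell(2004)]{LR}
Z.~Landau and A.~Russell.
Random Cayley graphs are expanders: a simple proof of the Alon--Roichman theorem. \emph{Electron. J. Combin.}, 11:R62, 2004.

\bibitem[Marcus and Moyls(1959)]{MM}
M.~Marcus and B.~N. Moyls.
Transformations on tensor product spaces. \emph{Pacific J. Math.}, 9:1215--1221, 1959.

\bibitem[Simchowitz et~al.(2018)]{Sim}
M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht.
Learning without mixing: towards a sharp analysis of linear system identification. In \emph{COLT}, 2018.

\bibitem[Soleymani et~al.(2026)]{STJJ}
A.~Soleymani, B.~Tahmasebi, P.~Jaillet, and S.~Jegelka.
Efficient learning and symmetry discovery under exact invariances. In \emph{COLT}, PMLR 336:5950--5979, 2026. arXiv:2609.07031.

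\bibitem[Tahmasebi and Weber(2026)]{TW}
B.~Tahmasebi and M.~Weber.
Adaptive symmetry discovery for dynamical system identification. arXiv:2608.08091, 2026.

\bibitem[Xie and Tang(2024)]{XT}
Y.~Xie and Y.~Tang.
The unisolvence of Lagrange interpolation with symmetric interpolation space and nodes in high dimension. arXiv:2405.13430, 2024.

\bibitem[Yang et~al.(2023)]{Yang}
J.~Yang, R.~Walters, N.~Dehmamy, and R.~Yu.
Generative adversarial symmetry discovery. In \emph{ICML}, 2023.

\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Genericity and time shifts}

We use two standard facts. First, a holomorphic matrix function on a complex vector space has its maximal rank on an open set with null complement. Second, if $F:V\to M$ is a holomorphic submersion and $N\subseteq M$ is Borel, then $F^{-1}(N)$ is null if and only if $N\cap F(V)$ is null. The second fact follows from Fubini's theorem in local coordinates. Note also that $G\to_{T+1}H$ implies $G\to_TH$.

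\begin{lemma}[Zero--one law]\label{lem:zeroone}
If $H$ is feasible for $\Psi_T(\theta)$ on a subset of $\Theta_G$ of positive measure, then $G\to_TH$.
\end{lemma}

\begin{proof}
Write $E_{H,T}(\theta)$ as a matrix and $Y_T(\theta)$ as a column. Feasibility says that $E_{H,T}$ and $[E_{H,T}\mid Y_T]$ have equal rank. Both ranks are constant outside a null subset of $\Theta_G$.
\end{proof}

Define the time shift by $\sigma(W,x)=(W,W\Phi(x))$, so that $x_t(\sigma^j\theta)=x_{t+j}(\theta)$.

\begin{lemma}[Shifts preserve genericity]\label{lem:shift}
If $\Phi'(0)$ has rank $d$, then $\Phi$ is nondegenerate. If $\Phi$ is nondegenerate and a property holds generically on $\Theta_G$, then for generic $\theta\in\Theta_G$ it holds at all points $\sigma^j\theta$, $j\ge0$.
\end{lemma}

\begin{proof}
Differentiating the compatibility relation gives $\Phi'(0)\rho(g)=\rho_\Phi(g)\Phi'(0)$. If $L\Phi'(0)=I$, the Haar average $W=\int_\Gamma\rho(g)L\rho_\Phi(g)^{-1}\,dg$ lies in $\cW_\Gamma$ and satisfies $W\Phi'(0)=I$. This proves the first claim.

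The Jacobian determinant of $\sigma:\Theta_G\to\Theta_G$ is $\det(W\Phi'(x))$. It is not identically zero, because $\cW_\Gamma\subseteq\cW_G$. Hence $\sigma$ is a submersion off a closed null set, and preimages of null sets are null. Take the union of the preimages of the exceptional set under all $\sigma^j$.
\end{proof}

\subsection{Random group elements}

The next two lemmas are standard in substance. The first iterates the averaging bound for fixed spaces \citep[cf.][]{IKMM}. A logarithmic bound also follows from matrix concentration as in \citet{LR}. The second is the subgroup-doubling argument used by \citet{TW}.

\begin{lemma}\label{lem:haar}
Let $g_1,\dots,g_N$ be independent Haar elements of $H$. With probability at least $1-dm2^{-N}$, the matrices that intertwine all $g_j$ are exactly those in $\cW_H$.
\end{lemma}

\begin{proof}
Let $H$ act on $\CC^{d\times m}$ by $R_gU=\rho(g)U\rho_\Phi(g)^{-1}$, and choose an invariant inner product. Then $\mathbb E R_g$ is the orthogonal projection onto $\cW_H$. Put $V_0=\cW_H^\perp$ and $V_j=V_{j-1}\cap\ker(R_{g_j}-I)$. The common fixed space is $\cW_H\oplus V_N$.

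The operator $A_j=(2I+R_{g_j}+R_{g_j}^*)/4$ is positive semidefinite and is the identity on $V_j$. Let $Q$ be the orthogonal projection onto $V_{j-1}$. Extending an orthonormal basis of $V_j$ to one of $V_{j-1}$ gives $\dim V_j\le\operatorname{tr}(QA_j)$. Since $Q\,\mathbb ER_g=0$, the right side has conditional expectation $\frac12\dim V_{j-1}$. Thus $\mathbb E\dim V_N\le dm2^{-N}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:generate}
Let $\Gamma$ be finite and $[\Gamma:K]\le B$. Among $M$ independent uniform elements of $\Gamma$, those lying in $K$ generate $K$ with probability at least $1-|\Gamma|e^{-M/(4B)}$.
\end{lemma}

\begin{proof}
Let $K_j$ be the subgroup generated after $j$ draws, and put $z_j=[K:K_j]-1$. If $z_{j-1}>0$, the next draw lies in $K\setminus K_{j-1}$ with probability at least $1/(2B)$, and then $z_j\le z_{j-1}/2$. Hence $\mathbb Ez_M\le|\Gamma|(1-\frac1{4B})^M$. Apply Markov's inequality.
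\end{proof}

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:known}}

Permutations act on states and exponents by $(hx)_{h(i)}=x_i$ and $(h\alpha)_{h(i)}=\alpha_i$, so that $(hx)^{h\alpha}=x^\alpha$. We write $x^{\odot b}$ for the coordinatewise power.

\begin{lemma}[Orbit interpolation]\label{lem:interp}
Let $L\le S_d$, let $\cJ\subseteq\cI_k$ be a union of $n\ge1$ orbits of $L$, and let $b\ge2$ be an integer.
\begin{enumerate}
\item[(a)] There is $x\in\CC^d$ such that no nonzero polynomial with exponents in $\cJ$ vanishes on $\{hx^{\odot b^t}:h\in L,\ 0\le t<n\}$.
\item[(b)] If $\Phi=\Phi_{\le k}$ with $k\ge2$, and $K\le S_d$ is arbitrary, the same holds for $\{hx_t(\theta):h\in L,\ 0\le t<n\}$ for generic $\theta\in\Theta_K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_i=(k+1)^i$, so that $\alpha\mapsto\langle a,\alpha\rangle$ is injective on $\cI_k$. Each orbit then has a unique element of largest weight. Number the orbits $O_0,\dots,O_{n-1}$ so that these elements $\beta_t\in O_t$ have strictly increasing weights. For $\alpha\in O_t$, set $t(\alpha)=t$ and $e(\alpha)=\langle a,\beta_t\rangle$, and choose $h_\alpha\in L$ with $h_\alpha\beta_t=\alpha$.

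Let $x=(s^{a_1},\dots,s^{a_d})$, and consider the nodes $y_\alpha=h_\alpha x^{\odot b^{t(\alpha)}}$. In $\det[y_\alpha^\gamma]_{\alpha,\gamma\in\cJ}$, a permutation $\tau$ of $\cJ$ contributes $\pm s^{N(\tau)}$, where
\begin{equation}\label{eq:degree}
N(\tau)=\sum_\alpha b^{t(\alpha)}\langle a,h_\alpha^{-1}\tau(\alpha)\rangle
\le\sum_\alpha b^{t(\alpha)}e(\tau(\alpha))
\le\sum_\alpha b^{t(\alpha)}e(\alpha)=N(\mathrm{id}).
\end{equation}
The first inequality holds term by term. For the second, write
\[
b^{t(\alpha)}=1+\sum_{j=1}^{n-1}(b^j-b^{j-1})\mathbf 1\{t(\alpha)\ge j\}.
\]
The values of $e$ on $\cJ_j=O_j\cup\dots\cup O_{n-1}$ strictly exceed its values elsewhere. Hence $\sum_{\alpha\in\cJ_j}e(\tau(\alpha))\le\sum_{\alpha\in\cJ_j}e(\alpha)$, with equality only if $\tau(\cJ_j)=\cJ_j$.

Equality in the second inequality of \eqref{eq:degree} therefore forces $\tau$ to preserve every orbit. Equality in the first then forces $h_\alpha^{-1}\tau(\alpha)=\beta_{t(\alpha)}$, that is, $\tau(\alpha)=\alpha$. So the determinant is a monic polynomial in $s$. Any $s$ that is not a root proves (a).

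For (b), form the same determinant with the nodes $h_\alpha x_{t(\alpha)}(\theta)$. It is a polynomial on $\Theta_K$. The squaring map is $K$-equivariant and has degree at most $k$, so the case $b=2$ shows that this polynomial is nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $n=\omega_k(G)$ and let $\theta\in\Theta_G$ be generic. If $U\in\cW_G$ and $UX_n=0$, then equivariance makes $U\Phi$ vanish at all $gx_t$ with $g\in G$ and $t<n$. Lemma~\ref{lem:interp}(b) gives $U=0$. Thus $T_\Phi(G)\le n$.

If $T<n$, then for any trajectory some nonzero invariant polynomial $p$ of degree at most $k$ vanishes at $x_0,\dots,x_{T-1}$. The map $x\mapsto p(x)(1,\dots,1)^\top$ is then a nonzero element of $\ker E_{G,T}$. Thus $T_\Phi(G)\ge n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\Psi_T^H$ be the restriction of $\Psi_T$ to $\Theta_H$. Let $\mu_{H,T}$ be the image under $\Psi_T^H$ of a standard Gaussian measure on $\Theta_H$. Differentiating the dynamics gives
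\[
\dot x_{t+1}=\dot W\Phi(x_t)+W\Phi'(x_t)\dot x_t.
\]
So the kernel of the differential $\mathrm d\Psi_T^H$ is $\{(\dot W,0):\dot WX_T=0\}$, and
\begin{equation}\label{eq:rank}
\rank \mathrm d\Psi_T^H(\theta)=d+\rank E_{H,T}(\theta)\qquad\text{for every }\theta\in\Theta_H.
\end{equation}

\begin{lemma}[Dimension comparison]\label{lem:compare}
Suppose $G\to_TH$. Then $q_G(T)\le q_H(T)$, with equality if and only if $G\approx_TH$. In the case of equality, $\mu_{G,T}$ and $\mu_{H,T}$ have the same null sets, and $\rank E_{H,T}(\theta)=q_H(T)$ for generic $\theta\in\Theta_G$.
\end{lemma}

\begin{proof}
Let $\Omega\subseteq\Theta_G$ be the open set on which $E_{G,T}$, $E_{H,T}$, and $[E_{H,T}\mid Y_T]$ attain their maximal ranks over $\Theta_G$. Its complement is null, and the last two ranks agree on it. Fix $\theta_0\in\Omega$. Cramer's rule, applied to a largest nonvanishing minor of $E_{H,T}(\theta_0)$, gives a holomorphic solution $U(\theta)\in\cW_H$ of $UX_T=Y_T$ near $\theta_0$.

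Put $\tau(\theta)=(U(\theta),x_0)\in\Theta_H$. Then $\Psi_T^G=\Psi_T^H\circ\tau$ near $\theta_0$. The chain rule and \eqref{eq:rank} give
\begin{equation}\label{eq:chain}
q_G(T)\le\rank E_{H,T}(\tau(\theta_0))=\rank E_{H,T}(\theta_0)\le q_H(T).
\end{equation}
This proves the inequality. Applied in both directions, it shows that $G\approx_TH$ implies equality.

Suppose now that $q_G(T)=q_H(T)=q$. The rank assertion follows from \eqref{eq:chain}. The differential of $\Psi_T^H$ has its largest possible rank $d+q$ at $\tau(\theta_0)$, and hence nearby. By the constant rank theorem, $\Psi_T^H$ maps a neighborhood $V$ of $\tau(\theta_0)$ submersively onto an embedded manifold $M$ of dimension $d+q$. On a small neighborhood $V'\subseteq\Omega\cap\tau^{-1}(V)$ of $\theta_0$, the map $\Psi_T^G$ takes values in $M$ and has rank $d+q$. It is therefore a submersion into $M$, and its image is open in $M$. The preimage of this image in $V$ is a nonempty open set on which $G$ is feasible. Lemma~\ref{lem:zeroone} gives $H\to_TG$.

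Finally, let $N$ be a Borel set with $\mu_{H,T}(N)=0$. Then $N\cap M$ is null in $M$, so $(\Psi_T^G)^{-1}(N)\cap V'$ is null. Countably many sets $V'$ cover $\Omega$, and hence $\mu_{G,T}(N)=0$. Exchanging $G$ and $H$ gives the converse.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $D^*$ be the right side of \eqref{eq:D}. The condition defining it is monotone in $T$, so it holds exactly for $T\ge D^*$.

\emph{Upper bound.}
Consider first the idealized algorithm that uses $\cW_H$ and $q_H(T)$ in place of their estimates. Its output is a Borel function of the trajectory. By Lemma~\ref{lem:zeroone}, for generic $\theta\in\Theta_G$ the marked candidates are exactly those with $G\to_TH$. The group $G$ is among them, so Lemma~\ref{lem:compare} gives
\[
\cM=\{H\in\cG:G\approx_TH\}.
\]
The final test therefore succeeds exactly when $T\ge D^*$, and then the unique solution is $W$. This reasoning applies to every candidate in the role of $G$. Hence the idealized algorithm is sound, and $D\le D^*$.

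\emph{Lower bound.}
Let $A$ be sound at a horizon $T<D^*$. We show that it returns $\bot$ generically on $\Theta_G$.

Suppose first that $T<T_\Phi(G)$. The map $\Psi_T^G$ is injective on the Borel set $Z=\{\theta\in\Theta_G:A(\Psi_T(\theta))=W\}$. By \eqref{eq:rank}, off a closed null set it has constant rank $d+q_G(T)<\dim\Theta_G$. Locally it is thus a coordinate projection with fibers of positive dimension. Each fiber meets $Z$ at most once, so $Z$ is null by Fubini's theorem. Soundness gives the claim.

Otherwise, some $H\in\cG$ has $G\approx_TH$ and $\cW_H\ne\cW_G$. Let $R=\{A\ne\bot\}$. On $R$, soundness gives $A\in\cW_G$ almost everywhere for $\mu_{G,T}$, and $A\in\cW_H$ almost everywhere for $\mu_{H,T}$. The two measures have the same null sets. Hence $A\in\cW_G\cap\cW_H$ almost everywhere on $R$, for both measures. This intersection is a proper subspace of $\cW_K$ for some $K\in\{G,H\}$, so a generic $W\in\cW_K$ lies outside it. Soundness for $K$ forces $\mu_{K,T}(R)=0$, and thus $\mu_{G,T}(R)=0$. We conclude that $D=D^*$.

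\emph{Implementation.}
By Lemma~\ref{lem:haar} and a union bound, $\widehat\cW_H=\cW_H$ for all $H\in\cG$ with probability at least $1-\delta$. On this event, $\widehat q_H=q_H(T)$ almost surely, so the algorithm agrees with its idealization. Apart from sampling and simulation, every step is Gaussian elimination on a matrix of polynomial size.
\end{proof}

The next lemma extends a fit from a finite window to the whole trajectory. We use it with $P=I$ here, and with a projection $P$ in the proof of Theorem~\ref{thm:perm}.

\begin{lemma}[Propagation]\label{lem:prop}
Let $\Phi$ be nondegenerate, let $K\to_{T+1}L$, and let $P\in\CC^{d\times d}$. Suppose that for generic $\theta\in\Theta_K$,
\begin{equation}\label{eq:star}
V\in\cW_L,\quad VX_T=0\qquad\Longrightarrow\qquad PV\Phi(x_t)=0\ \text{ for all }t\ge0.
\end{equation}
Then for generic $\theta=(W,x_0)\in\Theta_K$ there is $U\in\cW_L$ with $P(U-W)\Phi(x_t)=0$ for all $t\ge0$.
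\end{lemma}

\begin{proof}
By Lemma~\ref{lem:shift}, for generic $\theta$ both feasibility and \eqref{eq:star} hold at every $\sigma^j\theta$. For each $j\ge0$, choose $U_j\in\cW_L$ with
\[
U_j\Phi(x_t)=x_{t+1}\qquad(j\le t\le j+T).
\]
The difference $U_j-U_{j+1}$ annihilates $\Phi(x_{j+1}),\dots,\Phi(x_{j+T})$. By \eqref{eq:star} at $\sigma^{j+1}\theta$, we have $P(U_j-U_{j+1})\Phi(x_t)=0$ for all $t\ge j+1$. Summing over $j=0,\dots,t-1$ gives
\[
PU_0\Phi(x_t)=PU_t\Phi(x_t)=Px_{t+1}=PW\Phi(x_t).
\]
Take $U=U_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
We may assume $T=T_\Phi(G)<\infty$. Let $H\in\cG$ satisfy $G\approx_{T+1}H$. Then also $G\approx_TH$. Let $K,L\in\{G,H\}$. By Lemma~\ref{lem:compare}, for generic $\theta\in\Theta_K$,
\begin{equation}\label{eq:stall}
\rank E_{L,T}(\theta)=q_G(T)=r_G=q_G(T+1)=\rank E_{L,T+1}(\theta).
\end{equation}
The kernels of these two maps are nested, so they coincide. By Lemma~\ref{lem:shift}, they generically coincide at every shift of $\theta$. Thus an element of $\cW_L$ that annihilates $T$ consecutive feature vectors also annihilates the next one. Induction gives \eqref{eq:star} with $P=I$. Lemma~\ref{lem:prop}, applied to $(K,L)=(G,H)$ and to $(H,G)$, shows that $G\approx_SH$ for every $S$.

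Consequently, either $\cW_H=\cW_G$ or $H$ is a twin of $G$. By \eqref{eq:D}, we have $D\in\{T,T+1\}$ if $\cG$ contains no twin, and $D=\infty$ if it contains one. This proves (ii).

Under the hypothesis of (iii), some $X_S$ has rank $m$ at one point of $\Theta_G$, and hence generically. Take $(K,L)=(G,H)$. Lemma~\ref{lem:prop} now gives $W=U\in\cW_H$ for generic $W\in\cW_G$, so $\cW_G\subseteq\cW_H$. Moreover, \eqref{eq:star} shows that $E_{H,T}(\theta)$ is injective, so $r_H=r_G$ by \eqref{eq:stall}. Hence $\cW_H=\cW_G$, and $D\le T+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plusone}]
In each case $\Phi'(0)$ has rank $d$, so it suffices to exhibit a spanning trajectory. For (a), we follow \citet{TW} in using a diagonal linear system. Choose coordinates in which $\rho(G)$ is diagonal, and let $A$ be a diagonal unitary matrix with multiplicatively independent entries. The map $x\mapsto Ax$ is an equivariant system of the class. By Kronecker's theorem, the orbit of $(1,\dots,1)$ is dense in the unit torus. An entire function vanishing on this torus is zero, so the features along the orbit span $\CC^m$.

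For (b) and (c), apply Lemma~\ref{lem:interp}(a) with $L$ trivial, $\cJ=\cI_k$, and $b=2$ or $b=3$, respectively. Squaring commutes with permutations, and cubing commutes with signed permutations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:perm}}

Let $\Phi=\Phi_{\le k}$ with $k\ge2$, and denote the columns of $W$ by $w_\alpha$. For $L\le S_d$, comparison of coefficients gives
\begin{equation}\label{eq:columns}
W\in\cW_L\quad\Longleftrightarrow\quad w_{h\alpha}=hw_\alpha\ \text{ for all }h\in L,\ \alpha\in\cI_k.
\end{equation}
Let $P_L=I-|L|^{-1}\sum_{h\in L}\rho(h)$. This orthogonal projection commutes with $L$, and its kernel is the space of $L$-fixed vectors. In particular, it removes the constant term of every $L$-equivariant map. The projected map is therefore determined one transition early, which frees the last transition for use in Lemma~\ref{lem:prop}.

\begin{lemma}\label{lem:project}
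Let $K,L\le S_d$, and suppose $K\to_TL$ for some $T\ge\omega_k(L)$. Then $P_L\cW_K\subseteq\cW_L$, and every $L$-orbit on $\cI_k$ is contained in a $K$-orbit.
\end{lemma}

\begin{proof}
Put $n=\omega_k(L)$, so that $K\to_nL$. Let $\theta\in\Theta_K$ be generic, and suppose $V\in\cW_L$ satisfies $VX_{n-1}=0$. The map $P_LV\Phi$ is $L$-equivariant, so it vanishes at $hx_t$ for all $h\in L$ and $t<n-1$. Its exponents lie in $\cI_k\setminus\{0\}$, which consists of $n-1$ orbits. Lemma~\ref{lem:interp}(b) gives $P_LV=0$. Thus \eqref{eq:star} holds at horizon $n-1$ with $P=P_L$.

Lemma~\ref{lem:prop} provides $U\in\cW_L$ with $P_L(U-W)\Phi(x_t)=0$ for all $t$. These feature vectors span $\CC^m$, by Lemma~\ref{lem:interp}(b) with the trivial group in place of $L$. Hence $P_LW=P_LU\in\cW_L$ for generic $W\in\cW_K$. The condition is linear, so it holds for all $W\in\cW_K$.

Now let $h\in L$ and $\alpha\in\cI_k$ with $h\alpha\ne\alpha$. There are indices $i,j$ in the same $L$-orbit with $\alpha_i\ne\alpha_j$. Let $W\in\cW_K$ be the indicator matrix of the $K$-orbit of the pair $(i,\alpha)$. The pair $(j,\alpha)$ is not in this orbit, because $(g\alpha)_{g(i)}=\alpha_i$ for every $g$. So $w_\alpha$ has entry $1$ at $i$ and entry $0$ at $j$, which gives $P_Lw_\alpha\ne0$. Applying \eqref{eq:columns} to $P_LW\in\cW_L$, we obtain
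\[
P_Lw_{h\alpha}=hP_Lw_\alpha\ne0.
\]
The nonzero columns of $W$ are indexed by $K\alpha$. Therefore $h\alpha\in K\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
Let $n=\omega_k(G)=T_\Phi(G)$, and suppose $G\approx_nH$. Lemma~\ref{lem:project} with $(K,L)=(H,G)$ shows that each $G$-orbit on $\cI_k$ lies in an $H$-orbit. Hence $\omega_k(H)\le n$, and the lemma also applies with $(K,L)=(G,H)$. The two groups thus have the same orbits on $\cI_k$. Restricting to degree one, they have the same orbits on coordinates, so $P_G=P_H=:P$.

Let $W\in\cW_G$. The lemma gives $PW\in\cW_H$. The columns of $(I-P)W$ are fixed by both groups. By \eqref{eq:columns}, they are constant along each $G$-orbit on $\cI_k$, and hence along each $H$-orbit. So $(I-P)W\in\cW_H$ as well. We conclude that $\cW_G\subseteq\cW_H$, and the reverse inclusion follows in the same way. Formula \eqref{eq:D} gives $D=n$.
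\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

We use the following theorem of \citet{MM}. A linear bijection of $\CC^{a\times b}$ that sends rank-one matrices to rank-one matrices has the form $X\mapsto AXB$ or, when $a=b$, possibly $X\mapsto AX^\top B$, with $A$ and $B$ invertible.

\begin{proof}
Suppose $\cW_H=\cW_G^J$ with $J\ne\varnothing$. The two spaces differ, because matrix algebras of size at least two are not commutative. For generic $x_0$, each square block $X$ of $x_0$ is invertible, and $C^tX=X(X^{-1}CX)^t$ for all $t$. This converts left multiplications into right multiplications and back, so $G$ and $H$ are twins.

Conversely, let $G$ and $H$ be twins. Let $\Sigma_\pi\subseteq Z_\pi$ be the irreducible variety of matrices of rank at most one, and put $\Sigma_G=\bigcup_\pi\Sigma_\pi$. Define $\Sigma_H$ likewise.

Write $C_\pi$ for the matrix by which $W\in\cW_G$ multiplies $Z_\pi$. Call $\theta\in\Theta_G$ \emph{regular} if the matrices $C_\pi$ have $\sum_\pi n_\pi$ distinct eigenvalues in total, and $x_0$ has a nonzero component $v_\lambda$ in each eigenspace of $W$. Regular parameters form an open set with null complement. If $C_\pi u=\lambda u$ with $u\ne0$, the $\lambda$-eigenspace of $W$ is $\{uy^\top:y\in\CC^{d_\pi}\}\subseteq\Sigma_\pi$. Exactly $n_\pi$ of the vectors $v_\lambda$ lie in $Z_\pi$, and
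\[
x_t=\sum_\lambda\lambda^tv_\lambda.
\]
The pairs $(\lambda,v_\lambda)$ are determined by $x_0,\dots,x_{2d}$. Indeed, the difference of two such expansions has at most $2d$ distinct nodes, so a Vandermonde argument applies.

The length-$2d$ trajectories of regular parameters in $\Theta_H$ form a $\sigma$-compact set of full $\mu_{H,2d}$-measure. By Lemma~\ref{lem:compare}, this set also has full $\mu_{G,2d}$-measure. So a generic $\theta\in\Theta_G$ has the same pairs $(\lambda,v_\lambda)$ as some regular parameter in $\Theta_H$. In particular, all its vectors $v_\lambda$ lie in $\Sigma_H$.

The set $\Sigma_H$ is closed, and the $v_\lambda$ locally depend continuously on a regular parameter. The inclusion therefore holds for every regular $\theta\in\Theta_G$. Every nonzero $uy^\top\in\Sigma_\pi$ occurs as some $v_\lambda$ for a regular parameter, since $u$ is an eigenvector of a matrix with any prescribed simple spectrum. Hence $\Sigma_G\subseteq\Sigma_H$, and by symmetry $\Sigma_G=\Sigma_H$.

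The irreducible components of $\Sigma_G$ are the $\Sigma_\pi$, and their spans are the $Z_\pi$. Thus $G$ and $H$ have the same isotypic subspaces, with the same rank-one elements. Counting the common vectors $v_\lambda$ in $Z_\pi$ shows that they also have the same $n_\pi$, and hence the same $d_\pi$. Their two identifications of $Z_\pi$ with $\CC^{n_\pi\times d_\pi}$ therefore differ by a linear bijection that preserves rank one.

A map $X\mapsto AXB$ preserves the space of left multiplications, while $X\mapsto AX^\top B$ exchanges it with the space of right multiplications. So $\cW_H=\cW_G^J$ for a set $J$ of square blocks, and $J\ne\varnothing$ because $\cW_H\ne\cW_G$. The bound on $D_\Phi$ follows from Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:index}}

\begin{proof}
The family $\Sub(\Gamma)$ is finite. By Lemma~\ref{lem:zeroone}, for generic $\theta\in\Theta_G$ every feasible subgroup $H$ satisfies $G\to_TH$. Fix such a $\theta$.

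In one trial, all $N$ elements lie in $G$ with probability at least $B^{-N}$. Conditioned on this event, they are independent and uniform in $G$, so Lemma~\ref{lem:haar} gives $\cW_{H_j}=\cW_G$ with probability at least $1/2$. Hence some trial produces $\cW_G$, except with probability at most $\exp(-RB^{-N}/2)\le\delta/2$.

When this happens, the selected group $H$ is feasible and has $r_H\le r_G$. Since $T\ge T_\Phi(G)$, Lemma~\ref{lem:compare} gives
\[
r_G=q_G(T)\le q_H(T)\le r_H\le r_G.
\]
Thus $G\approx_TH$. As $T\ge D_\Phi(G;\Sub(\Gamma))$, formula \eqref{eq:D} yields $\cW_H=\cW_G$. Generic uniqueness within $\cW_G$ then gives $\widehat W=W$.

The last step now tests membership in the full symmetry group of $W$ exactly. This group contains $G$, so its index is at most $B$. By Lemma~\ref{lem:generate}, the retained elements generate it, except with probability at most $\delta/2$.

Each trial solves linear systems of polynomial size, because a matrix intertwines $H_j$ exactly when it intertwines its generators. The runtime bound follows from $B^N\le B(2dm)^{\log_2B}$. The final assertion follows from Theorem~\ref{thm:perm}.
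\end{proof}

\end{document}
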